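\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\AR}{\mathit{AR}}
\newcommand{\ATT}{\mathit{ATT}}
\newcommand{\VArg}{\mathrm{VA}}
\newcommand{\Ind}{\mathcal{I}}

\title{Compiling an Argumentation Framework into Three-valued Circuits with $\frac n3\log_2 3+O(1)$ Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case number of variables of a general allocator up to an additive constant.
A general allocator assigns three-valued logical expressions to the arguments of a framework so that their joint values are exactly the complete labelings.
Moriguchi and Takahashi constructed one with fewer than $n$ variables for every framework with $n$ arguments, and left the complexity of their construction open.
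We show that $\frac n3\log_2 3+O(1)\approx 0.528n$ variables always suffice, and that some frameworks need this many.
Our allocator is computed in deterministic polynomial time when common subexpressions are shared, that is, when it is output as a circuit.
The construction extends to local allocation.
Without sharing, we obtain a polynomial-time construction with $\lceil\frac n2\log_2 3\rceil$ variables, and we show that the earlier algorithm can produce expressions of length $2^{n^{\Omega(1)}}$ however they are simplified.
\end{abstract}

\section{Introduction}

An abstract argumentation framework (AF), in the sense of Dung~\cite{Dung95}, is a directed graph of arguments and attacks.
Its complete labelings describe the coherent ways of accepting arguments, rejecting them, or leaving them undecided.
Table~\ref{tbl:triangle} lists them for the \emph{triangle}, in which three arguments all attack each other.
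A disjoint union of $q$ triangles has $4^q$ complete labelings, so such a table quickly becomes too long to write down.

\begin{table}[htbp]
\centering
\caption{The complete labelings of the triangle.}\label{tbl:triangle}
\begin{tabular}{c|ccc}
Labeling & 1 & 2 & 3\\ \hline
$L_1$ & undec & undec & undec\\
$L_2$ & in & out & out\\
$L_3$ & out & in & out\\
$L_4$ & out & out & in
\end{tabular}
\end{table}

Moriguchi and Takahashi~\cite{MT18} replaced each column of the table by an expression of Kleene's three-valued logic.
The expressions form a \emph{general allocator} when their joint values are exactly the rows, and the number of variables used is the \emph{arity}.
The main theorem of~\cite{MT19} constructs a general allocator by solving equations, without listing the labelings.
For $n$ arguments, the arity obtained there is at most $n-1$.
That paper also bounds the minimum arity by the size of a smallest feedback vertex set, which can be $n-1$ as well.
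It gives no bound on the running time or on the size of the expressions.

A better bound on the arity follows from later work.
Ulbricht~\cite{Ulbricht21} proved that there are at most $3^{n/2}$ complete labelings.
Applying the composition of~\cite{MT18} to a list of them along a balanced binary tree gives arity $\lceil\frac n2\log_2 3\rceil\approx 0.792n$, with expressions as large as the list.
Ulbricht's bound is attained, so numbering the labelings in binary cannot do better.
To go further, valuations that contain the third truth value must carry information too.
The difficulty is that expressions are monotone: making a valuation more defined can only make the labeling more defined.

We make four contributions.
\begin{itemize}
\item Worst-case arity:
Every AF with $n$ arguments has a general allocator of arity at most $\frac n3\log_2 3+O(1)$ (Theorem~\ref{thrm:main}).
Disjoint triangles show that only the additive constant can be improved (Lemma~\ref{lmm:lower}).
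We do not estimate this constant.

\item Polynomial-time construction:
That allocator is computed in deterministic polynomial time, provided that common subexpressions are shared.
The same holds for blocks of a framework, with one more variable for each external argument (Theorem~\ref{thrm:local}).

\item Expressions without sharing:
A general allocator that is written out in full can also be computed in polynomial time, with the larger arity $\lceil\frac n2\log_2 3\rceil$ (Theorem~\ref{thrm:plain}).

\item A lower bound for equation solving:
On some frameworks, every general allocator of minimum arity has length $2^{n^{\Omega(1)}}$ when written without sharing.
So does the output of the algorithm of~\cite{MT19}, for every order of the equations (Theorem~\ref{thrm:long} and Corollary~\ref{coro:solving}).
\end{itemize}

Sections~\ref{sec:AF} and~\ref{sec:allocation} give the background on frameworks and allocators.
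Section~\ref{sec:cover} studies monotone encodings of the independent sets of small graphs, and Section~\ref{sec:construction} builds general allocators from them.
Section~\ref{sec:local} treats blocks, and Section~\ref{sec:discussion} treats expressions without sharing.
Section~\ref{sec:related} describes related work, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Argumentation Framework}\label{sec:AF}

We write $T$, $F$ and $U$ for the labels in, out and undec, and put $K=\{T,F,U\}$.
In Kleene's logic, $\land$ and $\lor$ are the minimum and maximum for $F<U<T$, while $\neg$ exchanges $T$ and $F$ and fixes $U$.
An empty conjunction is $T$, and an empty disjunction is $F$.

\begin{defn}
An AF is a pair $\langle\AR,\ATT\rangle$ with $\AR$ finite and $\ATT\subseteq\AR\times\AR$.
For a labeling $L\in K^{\AR}$, let
\[
\Gamma(L)(A)=\bigwedge_{(A',A)\in\ATT}\neg L(A').
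\]
The labeling is \emph{complete} if $\Gamma(L)=L$.
\end{defn}

This is Caminada's definition~\cite{Caminada06} in equational form.
Throughout, $n=|\AR|\ge1$, and $\log$ has base $2$.
The \emph{grounded} labeling $L_g$ is obtained by iterating $\Gamma$ from the all-$U$ labeling.
It is complete, and every complete labeling agrees with it wherever $L_g(A)\ne U$.

\begin{defn}[Conflict Graph]
The conflict graph of an AF is the simple graph on $\AR$ in which two distinct arguments are adjacent when at least one attacks the other.
\end{defn}

Two properties of a complete labeling $L$ follow directly from $\Gamma(L)=L$.
\begin{itemize}
\item[(L1)] If $L(A)=T$, then $A$ does not attack itself and all its neighbors have label $F$.
\item[(L2)] $L(A)=F$ iff some attacker of $A$ has label $T$.
\end{itemize}

\section{Allocation Method}\label{sec:allocation}

\subsection{Three-valued Logical Expression}

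Expressions are built from variables and the constants $T,F,U$ by $\neg$, $\land$ and $\lor$.
We distinguish two representations of a family of expressions.
In \emph{plain form}, each is written as a string.
In \emph{shared form}, they are nodes of one acyclic circuit, so a repeated subexpression need be stored only once.
The representation affects the size, but not the values or the number of variables.

The \emph{information order} $\sqsubseteq$ on $K$ has $U$ below the incomparable elements $T$ and $F$.
We order $K^d$ coordinatewise, and call the points of $\{T,F\}^d$ \emph{two-valued}.
Monotonicity of a map on $K^d$ always refers to this order.
The meet of two values is expressible:
\[
p\sqcap q=(p\land q)\lor\bigl(U\land(p\lor q)\bigr).
\]
The next lemma is Mukaidono's characterization~\cite{Mukaidono72}, with the constant $U$ allowed.

\begin{lmm}\label{lmm:express}
A function $g:K^d\to K$ is given by an expression iff it is monotone.
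\end{lmm}
\begin{proof}
The connectives are monotone, and hence so are all expressions.
Conversely, for $y\in K^d$ let $t_y=\bigwedge_{y_i=T}x_i\land\bigwedge_{y_i=F}\neg x_i$.
Its value at $x$ is $T$ iff $y\sqsubseteq x$, and is $F$ iff $x$ and $y$ have no common upper bound.
Let $g$ be monotone, and put $g_c=\bigvee_{g(y)=c}t_y$ for $c\in\{T,F\}$.
Then $g_c(x)=T$ iff $g(x)=c$.
Moreover, $g(x)=F$ implies $g_T(x)=F$.
Hence $g_T\lor(U\land\neg g_F)$ expresses $g$.
\end{proof}

\subsection{Allocation}

\begin{defn}[General Allocator~\cite{MT18,MT19}]
An allocator $E$ assigns an expression $E(A)$ to each argument $A$.
Its arity is the number of variables that occur in these expressions.
Evaluating them under a valuation $v$ gives a labeling $E_v$.
The allocator is \emph{complete} if every $E_v$ is complete, and \emph{general} if, in addition, every complete labeling is some $E_v$.
\end{defn}

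The usual extremal example~\cite{MoonMoser65,BaumannStrass14} gives a lower bound.

\begin{lmm}\label{lmm:lower}
For every $n$, some AF with $n$ arguments has no general allocator of arity less than $\lfloor n/3\rfloor\log3$.
\end{lmm}
\begin{proof}
Take $q=\lfloor n/3\rfloor$ disjoint triangles and $n-3q$ isolated arguments.
There are $3^q$ two-valued complete labelings.
If $E_v$ is two-valued, replacing each $U$ in $v$ by $T$ does not change it, by monotonicity.
A general allocator of arity $k$ therefore satisfies $2^k\ge3^q$.
\end{proof}

For upper bounds, it is enough to produce every complete labeling, possibly along with other labelings.
The unwanted values can be repaired without new variables.
The repair is a circuit version of the down-admissible and up-complete operations of Caminada and Pigozzi~\cite{CaminadaPigozzi11}.

\begin{lmm}\label{lmm:repair}
Let $D$ be an allocator in shared form such that every complete labeling is some $D_v$.
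A general allocator in shared form that uses only the variables of $D$ can be computed from $D$ and the AF in polynomial time.
\end{lmm}
\begin{proof}
Put $D_0=D$ and
\[
D_{t+1}=D_t\sqcap\Gamma(D_t)\quad(0\le t<n),\qquad
D_{t+1}=\Gamma(D_t)\quad(n\le t<2n).
\]
This adds $O(n(n+|\ATT|))$ gates.
Fix a valuation, and let $L_t$ be the value of $D_t$.
A chain in $K^{\AR}$ has at most $n$ strict steps.
The first iteration is decreasing, so it has stabilized at $L_n$, which means that $L_n\sqsubseteq\Gamma(L_n)$.
Since $\Gamma$ is monotone, the second iteration is then increasing, and $L_{2n}=\Gamma(L_{2n})$.
If $L_0$ is complete, no step changes it.
Thus $D_{2n}$ is general.
\end{proof}

\section{Covering Independent Sets}\label{sec:cover}

By (L1), the arguments labeled $T$ form an independent set of the conflict graph.
In this section, we encode the independent sets of short paths and cycles by monotone maps.
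We use the constants
\[
\lambda=3^{1/3}=1.44224\ldots,\qquad \gamma=\log_3 2=0.63092\ldots.
\]

\subsection{Cubes and Charts}

Let $\Ind(G)$ be the family of independent sets of a graph $G$, ordered by inclusion.
Let $NG$ be the disjoint union of $N$ copies of $G$, so that $\Ind(NG)=\Ind(G)^N$.

\begin{defn}[Cover and Price]
A \emph{cube} of $G$ is a monotone map $\phi:K^d\to\Ind(G)$.
It has dimension $d\ge0$ and weight $2^d$.
A \emph{cover} of $G$ is a finite family of cubes whose images together contain every independent set.
Let $w(G)$ be the least total weight of a cover.
A number $p>0$ is a \emph{price} of $G$ if $w(NG)\le p^N$ for some $N\ge1$.
\end{defn}

The weight is $2^d$ because a cube will be addressed by fixing $k-d$ out of $k$ variables to $T$ or $F$.
This uses up $2^d$ of the $2^k$ two-valued valuations.

\begin{example}\label{ex:small}
An edge on $\{1,2\}$ is covered by the cube $T\mapsto\{1\}$, $F\mapsto\{2\}$, $U\mapsto\emptyset$, so it has price $2$.
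Adding the cube of dimension $0$ with value $\{3\}$ shows that a triangle has price $3$.
\end{example}

To find light covers of other graphs, we relax the problem.
A point may stand for any subset of its value, and may do so fractionally.

\begin{defn}[Chart]
A \emph{chart} of $G$ is a cube $\phi$ together with numbers $r(y,S)\ge0$, for $y\in K^d$ and $S\in\Ind(G)$, such that $\sum_S r(y,S)\le1$ for every $y$, and $r(y,S)=0$ unless $S\subseteq\phi(y)$.
The \emph{capacity} of $S$ is $c(S)=\sum_y r(y,S)$.
\end{defn}

Charts of two graphs have a product, which is a chart of their disjoint union: take the union of the values and the product of the numbers $r$.
Dimensions add and capacities multiply.
We can also add to a chart a coordinate that $\phi$ and $r$ ignore.
This doubles the weight and triples every capacity, which explains the role of $\gamma$.

\begin{lmm}\label{lmm:levels}
For a chart of dimension $d$, there are $d+1$ cubes of dimension $d$ whose images contain every set of capacity at least $1$.
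\end{lmm}
\begin{proof}
Let $\mathcal X$ be the family of these sets.
A subfamily $\mathcal Y$ has total capacity at least $|\mathcal Y|$, and each point contributes at most $1$.
So at least $|\mathcal Y|$ points $y$ satisfy $S\subseteq\phi(y)$ for some $S\in\mathcal Y$.
By Hall's theorem, there is an injection $\sigma:\mathcal X\to K^d$ with $S\subseteq\phi(\sigma(S))$.

Let $|y|$ be the number of entries of $y$ other than $U$.
For $0\le j\le d$, define
\[
\psi_j(y)=\begin{cases}
\phi(y)&\text{if }|y|>j,\\
S&\text{if }|y|=j\text{ and }y=\sigma(S),\\
\emptyset&\text{otherwise.}
\end{cases}
\]
Suppose that $y\sqsubseteq y'$ and $y\ne y'$.
If $|y|<j$, then $\psi_j(y)=\emptyset$.
Otherwise $|y'|>j$, and $\psi_j(y)\subseteq\phi(y)\subseteq\phi(y')=\psi_j(y')$.
Thus $\psi_j$ is a cube.
Each $S\in\mathcal X$ is in the image of $\psi_{|\sigma(S)|}$.
\end{proof}

\subsection{Mixing Charts}

When there are many copies of a graph, spare capacity in some copies can compensate for a shortage in others.
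We make this precise by a random covering argument.

\begin{thrm}\label{thrm:mix}
Take finitely many charts of $G$, with dimensions $d_i$ and capacities $c_i$, and give each a \emph{mass} $m_i>0$.
Suppose that
\[
f_S(s):=\sum_{i:\,c_i(S)>0}m_i\,c_i(S)^s\ \ge\ 1
\qquad\text{for all }S\in\Ind(G)\text{ and }0\le s\le\gamma.
\]
Then every number greater than $W=\sum_i m_i2^{d_i}$ is a price of $G$.
\end{thrm}
\begin{proof}
We show that $w(NG)\le N^{O(1)}W^N$ for large $N$.
All implied constants depend only on $G$, the charts and the masses.

First fix $S$, and let $s$ minimize $f_S$ on $[0,\gamma]$.
On the charts with $c_i(S)>0$, define the distribution $q_{S,i}=m_ic_i(S)^s/f_S(s)$.
Put
\[
e_S=\sum_iq_{S,i}\log c_i(S),\qquad a_S=\gamma\max(0,-e_S).
\]
The number $e_S$ has the sign of $f_S'(s)$.
Hence $s=0$ if $e_S>0$, and $s=\gamma$ if $e_S<0$.
In every case $-se_S=a_S$, so
\begin{equation}\label{eq:entropy}
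\sum_iq_{S,i}\log\frac{m_i}{q_{S,i}}=\log f_S(s)-se_S\ \ge\ a_S.
\end{equation}

Now let $\mathbf S=(S_1,\dots,S_N)\in\Ind(G)^N$.
Suppose that $S$ occurs $N_S$ times in it, and put $b=\sum_SN_Sa_S$.
Round the numbers $N_Sq_{S,i}$ up or down to integers $N_{S,i}$ with $\sum_iN_{S,i}=N_S$, taking $N_{S,i}=0$ when $c_i(S)=0$.
A sequence of charts $\mathbf i=(i_1,\dots,i_N)$ \emph{suits} $\mathbf S$ if each pair $(S,i)$ occurs as $(S_t,i_t)$ exactly $N_{S,i}$ times.
Write $m(\mathbf i)=\prod_tm_{i_t}$ and $d(\mathbf i)=\sum_td_{i_t}$.
Stirling's formula and~\eqref{eq:entropy} give
\begin{equation}\label{eq:mass}
\sum_{\mathbf i\text{ suits }\mathbf S}m(\mathbf i)
=\prod_S\Bigl(N_S!\prod_i\frac{m_i^{N_{S,i}}}{N_{S,i}!}\Bigr)
\ \ge\ N^{-O(1)}2^{b}.
\end{equation}
If $\mathbf i$ suits $\mathbf S$, the capacity of $\mathbf S$ in the product chart is
\[
\prod_tc_{i_t}(S_t)\ \ge\ 2^{\sum_SN_Se_S-O(1)}\ \ge\ 2^{-b/\gamma-O(1)}=3^{-b-O(1)}.
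\]
We can therefore choose an integer $a(\mathbf S)\ge0$, with $a(\mathbf S)\le b+O(1)$, such that adding $a(\mathbf S)$ ignored coordinates raises this capacity to at least $1$.
Let $a^*=O(N)$ be the largest of the numbers $a(\mathbf S)$.

Select each pair $(\mathbf i,a)$ with $0\le a\le a^*$ independently, with probability $\min(1,N^h2^{-a}m(\mathbf i))$.
By~\eqref{eq:mass}, the constant $h$ can be chosen so that, for every $\mathbf S$,
\[
\sum_{\mathbf i\text{ suits }\mathbf S}N^h2^{-a(\mathbf S)}m(\mathbf i)\ \ge\ N^2.
\]
The probability that no pair $(\mathbf i,a(\mathbf S))$ with $\mathbf i$ suiting $\mathbf S$ is selected is then at most $\exp(-N^2)$.
There are only $2^{O(N)}$ sequences $\mathbf S$.
Also, the expected sum of $2^{d(\mathbf i)+a}$ over the selected pairs is at most $(a^*+1)N^hW^N$.
By the union bound and Markov's inequality, for large $N$ there is a selection that contains such a pair for every $\mathbf S$ and has sum at most $2(a^*+1)N^hW^N$.

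Each selected pair is a chart of $NG$ of dimension $d(\mathbf i)+a=O(N)$.
Every $\mathbf S$ has capacity at least $1$ in one of these charts.
Lemma~\ref{lmm:levels} turns them into a cover at the cost of a factor $O(N)$.
\end{proof}

\subsection{Paths and Cycles}

Let $P_k$ and $C_k$ be the path and the cycle with vertices $1,\dots,k$ in order.
We call the nine graphs of Table~\ref{tbl:prices} \emph{basic}.

\begin{table}[htbp]
\centering
\caption{The basic graphs and their prices.}\label{tbl:prices}
\begin{tabular}{c|ccccccccc}
$X$&$P_1$&$P_2$&$P_3$&$P_4$&$P_5$&$P_6$&$C_3$&$C_4$\\ \hline
$p(X)$&$1.55$&$2$&$3.01$&$4.13$&$5.77$&$8.6$&$3$&$4.1$
\end{tabular}

\smallskip
The ninth is the empty graph $P_0$, with $p(P_0)=1$.
\end{table}

\begin{lmm}\label{lmm:basic}
For every basic graph $X$, the number $p(X)$ is a price of $X$.
\end{lmm}
\begin{proof}
The case $P_0$ is trivial, and Example~\ref{ex:small} treats $P_2$ and $C_3$.
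For the other graphs we apply Theorem~\ref{thrm:mix}.
We abbreviate $\{1,3\}$ to $13$, and so on.
We specify $\phi$ on the two-valued points, and let its value at any point be the intersection of its values at the two-valued points above.
Such a map is monotone.
A point $y$ \emph{serves} $S$ if $r(y,S)=1$, and it is \emph{divided among} $j$ sets if $r(y,S)=1/j$ for each of them.
Points not mentioned contribute nothing.
The \emph{mirror} of a chart of $P_k$ is obtained by renaming each vertex $i$ as $k+1-i$.

\emph{The graph $P_1$.}
Take a chart of dimension $0$ with value $1$, divided among $\emptyset$ and $1$, with mass $2^\gamma$.
Then $f_S(s)=2^{\gamma-s}\ge1$ and $W=2^\gamma<1.549$.

\emph{The graph $P_3$.}
Take $T\mapsto2$, $F\mapsto13$, with mass $1$.
The points $T$ and $U$ serve $2$ and $\emptyset$, and $F$ is divided among $1,3,13$.
Take also the point $F$ alone as a chart of dimension $0$, with mass $3^\gamma-1=1$.
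Each $f_S(s)$ is $1$ or $3^{\gamma-s}$, and $W=3$.

\emph{The graph $P_5$.}
Take $TT\mapsto24$, $TF\mapsto25$, $FT\mapsto14$, $FF\mapsto135$, with mass $1$.
The values at $TU,UT,FU,UF,UU$ are $2,4,1,5,\emptyset$.
Each point other than $FF$ serves its own value, and $FF$ is divided among the five remaining sets $135,13,15,35,3$.
Take also the point $FF$ alone, with mass $5^\gamma-1$.
Each $f_S(s)$ is $1$ or $5^{\gamma-s}$, and $W=3+5^\gamma<5.761$.

\emph{The graph $C_4$.}
Take $TT,TF\mapsto13$ and $FT,FF\mapsto24$, with mass $1$.
The points $TT,TF,TU,FT,FF,FU,UU$ serve $13,1,3,24,2,4,\emptyset$, respectively.
Each $f_S(s)$ is $1$, and $W=4$.

\emph{The graph $P_4$.}
Take $TT,TF\mapsto13$, $FT\mapsto14$, $FF\mapsto24$.
The points $FT,UT,FU,UU$ serve $14,1,4,\emptyset$, respectively.
Each of $TT,TF,TU$ is divided among $13,3$, and $FF$ is divided among $24,2$.
This chart and its mirror each get mass $1/2$.
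A chart of dimension $0$ with value $13$, divided among $13,3$, and its mirror each get mass $1/16$.
Thus $W=4.125$.
For the sets $14,1,4,\emptyset$ we have $f_S(s)=1$.
For the other four sets, the weighted inequality of arithmetic and geometric means gives
\begin{align*}
f_S(s)&=\tfrac12\left(\tfrac32\right)^s+\tfrac9{16}\,2^{-s}
=0.64\cdot\tfrac{25}{32}\left(\tfrac32\right)^s+0.36\cdot\tfrac{25}{16}\,2^{-s}\\
&\ge\tfrac{25}{16}\,2^{-0.64}\left(3^{0.64}/2\right)^s\ \ge\ 1,
\end{align*}
because $2^{0.64}<1.56<\frac{25}{16}$ and $0.64>\gamma$.

\begin{table}[htbp]
\centering
\caption{A chart of $P_6$. Lists of served sets follow the order of the points.}\label{tbl:P6}
\begin{tabular}{lll}\hline
Points&Values of $\phi$&Use\\ \hline
$TTT,TTF,TTU$&$135$&serve $135,15,35$\\
$FTF,FFF,FUF$&$246$&serve $246,24,26$\\
$TFT,TFF$&$136$&serve $136,36$\\
$TUT,TUF,TUU$&$13$&serve $13,3,1$\\
$FTT,FTU,UTT$&$25,2,5$&serve $25,2,5$\\
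$UFT,UFF,UUU$&$16,6,\emptyset$&serve $16,6,\emptyset$\\
$TFU$&$136$&divided among $136,36,13,3$\\
$FFT$&$146$&divided among $146,14$\\
$FFU$&$46$&divided among $46,4$\\ \hline
\end{tabular}
\end{table}

\emph{The graph $P_6$.}
In the chart of Table~\ref{tbl:P6}, the sets $136,36,13,3$ have capacity $5/4$.
Their mirror images $146,14,46,4$ have capacity $1/2$, and the other thirteen independent sets have capacity $1$.
This chart and its mirror each get mass $1/2$.
A chart of dimension $0$ with value $136$, divided among $136,36,13,3$, and its mirror each get mass $1/4$.
Thus $W=8.5$.
For the thirteen sets, $f_S(s)=1$.
For the other eight,
\[
f_S(s)=\tfrac12\left(\tfrac54\right)^s+\tfrac12\,2^{-s}+\tfrac14\,4^{-s}.
\]
On $[0,1]$ the derivative is at most $\frac58\ln\frac54-\frac14\ln2<0$.
So on $[0,\gamma]$ we have $f_S(s)\ge f_S(\gamma)>0.575+0.322+0.104>1$.

In each case $W<p(X)$.
\end{proof}

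Longer paths and cycles will be reduced to basic graphs by deciding whether a designated vertex belongs to the independent set.
If it does not, we delete it.
If it does, we delete it together with its neighbors.
The designated vertex is vertex $3$ of $P_7$, vertex $6$ of $P_k$ for $k\ge8$, and any vertex of $C_k$ for $k\ge5$.
Writing $p_k=p(P_k)$, we accordingly extend $p$ by
\begin{equation}\label{eq:rec}
\begin{aligned}
p_7&=p_2p_4+p_1p_3,\\
p_k&=p_5p_{k-6}+p_4p_{k-7}&&(k\ge8),\\
p(C_k)&=p_{k-1}+p_{k-3}&&(k\ge5).
\end{aligned}
\end{equation}
For a disjoint union of paths and cycles, $p$ is the product over the components.

\begin{lmm}\label{lmm:long}
If $X$ is a path or cycle with $k$ vertices, other than $P_1$ and $P_3$, then $p(X)\le\lambda^k$.
\end{lmm}
\begin{proof}
For $P_0,P_2,C_3,C_4$ this is immediate, and $p_7=12.9255<12.98<\lambda^7$.
We claim that $p_k\le0.96\lambda^k$ for all $k\ge4$ with $k\ne7$.
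The first cases are as follows, with the last row rounded down.
\[
\begin{array}{c|cccccc}
k&4&5&6&8&9&10\\ \hline
p_k&4.13&5.77&8.6&17.9415&25.6277&36.2614\\
0.96\lambda^k&4.15&5.99&8.64&17.97&25.92&37.38
\end{array}
\]
For $k\ge11$, induction gives $p_k\le(5.77/9+4.13/12.98)\lambda^k<0.96\lambda^k$.

For cycles, $p(C_5)=6.13<\lambda^5$, $p(C_6)=8.78<\lambda^6$ and $p(C_8)=18.6955<18.72<\lambda^8$.
For $k=7$ and $k\ge9$, we have $p(C_k)\le(0.96\lambda^2+1)\lambda^{k-3}<3\lambda^{k-3}=\lambda^k$.
\end{proof}

\section{Constructing General Allocators}\label{sec:construction}

For each nonempty basic graph $X$, fix an integer $N_X$ and a cover of $N_XX$ of weight at most $p(X)^{N_X}$.
Put $\kappa=\prod_Xp(X)^{N_X}$.
These finite data do not depend on the AF and are part of the algorithm.

We distribute the complete labelings over the leaves of a tree, and give each leaf a small allocator.
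The tree may be exponentially large, and it is never constructed.
Instead, the final circuit follows one branch, determined by the values of its variables.

\subsection{Branching}

Let $G$ be the conflict graph.

\begin{defn}[State]
A \emph{state} is a partition $(I,O,B,R)$ of $\AR$ such that no argument in $R$ attacks itself or has a neighbor in $I$.
A complete labeling \emph{fits} the state if it is $T$ on $I$, is $F$ on $O$, and is nowhere $T$ on $B$.
\emph{Splitting} at $A\in R$ gives two states.
In the first, $A$ moves to $B$.
In the second, $A$ moves to $I$ and its neighbors in $R$ move to $O$.
\end{defn}

By (L1), a complete labeling that fits a state fits one of these two states.
At the root of the tree, $B$ consists of the self-attacking arguments and $R$ of all the others.
Every complete labeling fits this state.
The tree grows in three stages, and each node has a \emph{potential} $\Phi$.
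Passing to the next stage is a step with a single child.
Choices left open below are made using a fixed order of the arguments.

\paragraph{Stage 1.}
While $G[R]$ has a vertex of degree at least $3$, split at it.
The potential is $\Phi=\kappa\,\lambda^{|R|}\,1.1^{|B|}$.

\paragraph{Stage 2.}
Now $G[R]$ consists of paths and cycles.
Let $j_1$ and $j_3$ be the numbers of its components of type $P_1$ and $P_3$, and let $Q$ be the product of $p$ over the other components.
The components $P_1$ and $P_3$ are the exceptions in Lemma~\ref{lmm:long}.
We either encode them directly, or encode the labels on $B$ and on the middle vertices and compute the rest.
The respective costs are
\[
Q_1=1.55^{j_1}\,3.01^{j_3}\,Q,\qquad Q_2=1.55^{|B|}\,2^{j_3}\,Q.
\]
If $Q_1\le Q_2$, put $J=B_0=\emptyset$ and $e=0$.
Otherwise, let $J$ be the union of the components of type $P_1$ and $P_3$, let $B_0$ be the current set $B$, and put $e=j_3$.
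From here on, $J$, $B_0$ and $e$ stay fixed.

Let $H$ be the disjoint union of $G[R\setminus J]$ and the edgeless graph on $B_0$.
While $H$ has a component that is not basic, split at its designated vertex and update $H$.
The potential is $\Phi=\kappa\,2^e\,p(H)$.

\paragraph{Stage 3.}
All components of $H$ are now basic.
For each type $X$, add fewer than $N_X$ dummy copies of $X$ to $H$, so that the copies of $X$ can be arranged in groups of $N_X$.
For each group in turn, branch over the cubes of the fixed cover of $N_XX$.
The potential is $2^e$, times the weights of the cubes chosen so far, times $p(X)^{N_X}$ for each untreated group of type $X$.

\medskip
A node is a leaf when all groups have been treated.
Its \emph{dimension} $d$ is $e$ plus the sum of the dimensions of the chosen cubes, so its potential is $2^d$.

\begin{lmm}\label{lmm:potential}
The root has potential at most $\kappa\lambda^n$.
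The potential of each inner node is at least the sum of the potentials of its children.
\end{lmm}
\begin{proof}
The first claim holds because $1.1<\lambda$.
For a split in Stage~1, the ratio of the sum to the potential of the parent is at most
\[
\frac{1.1}{\lambda}+\frac1{\lambda^4}=\frac{1.1+1/3}{\lambda}<1.
\]
On entering Stage~2, the potential becomes $\kappa\min(Q_1,Q_2)$.
We have
\[
\min(Q_1,Q_2)\le Q_1^{4/5}Q_2^{1/5}
=\bigl(1.55^{4/5}\bigr)^{j_1}\bigl(3.01^{4/5}2^{1/5}\bigr)^{j_3}\bigl(1.55^{1/5}\bigr)^{|B|}Q.
\]
The three bases are less than $1.43<\lambda$, $2.78<\lambda^3$ and $1.1$, respectively.
By Lemma~\ref{lmm:long}, the right-hand side is at most $\lambda^{|R|}1.1^{|B|}$.
A split in Stage~2 preserves the sum, by~\eqref{eq:rec}.
On entering Stage~3, the factor $\kappa$ is dropped, and the dummy copies contribute a factor of at most $\kappa$.
Within Stage~3, the claim is the bound on the weight of the fixed cover.
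\end{proof}

\subsection{Decoding}

\begin{lmm}\label{lmm:decode}
From a leaf of dimension $d$, one can compute in polynomial time an allocator in shared form with at most $d$ variables.
This can be done so that every complete labeling is a value of the allocator of some leaf.
\end{lmm}
\begin{proof}
The cubes chosen at the leaf form a product cube $\phi:K^{d-e}\to\Ind(H)$.
For a vertex $A$ of $H$, let $z_A(y)$ be $T$ if $A\in\phi(y)$, be $F$ if a neighbor of $A$ in $H$ belongs to $\phi(y)$, and be $U$ otherwise.
This function is well defined and monotone.
It depends only on the boundedly many coordinates of the group of $A$, so Lemma~\ref{lmm:express} gives an expression of bounded size for it.
Define an allocator $D$ in the following order.
\begin{enumerate}
\item Let $D(A)$ be $T$ on $I$, $F$ on $O$, $z_A$ on $R\setminus J$, and $\neg z_A$ on $B_0$.
\item Give each of the $e$ middle vertices of the copies of $P_3$ in $J$ a new variable.
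\item For every other $A\in J$, let $D(A)=\bigwedge_{(A',A)\in\ATT}\neg D(A')$.
\item For $A\in B\setminus B_0$, let $D(A)=U\land\bigwedge_{(A',A)\in\ATT,\ A'\notin B}\neg D(A')$.
\end{enumerate}
Step~3 is not circular: by the choice of $J$, each attacker occurring there lies in $O\cup B_0$ or is a middle vertex.

Let $L$ be complete.
Follow Stages~1 and~2 through states that $L$ fits.
By (L1), the set
\[
S=\{A\in R\setminus J\mid L(A)=T\}\cup\{A\in B_0\mid L(A)=F\}
\]
is independent in $H$.
In Stage~3, we can therefore choose the cubes so that $S=\phi(y)$ for some $y$.
Evaluate $D$ at this $y$, giving the variable of each middle vertex its label under $L$.
We check that the result is $L$.

This is clear on $I$, on $O$, and on the middle vertices.
Let $A\in R\setminus J$.
Its neighbors outside $R\setminus J$ lie in $O\cup B$, so they do not have label $T$.
By (L1) and (L2), $L(A)=F$ iff a neighbor of $A$ in $H$ belongs to $S$.
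Hence $z_A(y)=L(A)$.
For $A\in B_0$, the value $z_A(y)$ is $T$ if $L(A)=F$ and is $U$ if $L(A)=U$, as required.
Step~3 is then correct because $L$ is complete.
Finally, let $A\in B\setminus B_0$.
Any attacker with label $T$ lies outside $B$.
So Step~4 gives $F$ if there is such an attacker, and $U$ otherwise.
By (L2), this is $L(A)$.
\end{proof}

\subsection{General Allocators}

\begin{thrm}\label{thrm:main}
There are a constant $c$ and a deterministic polynomial-time algorithm that, given an AF with $n$ arguments, outputs a general allocator in shared form of arity at most $\frac n3\log3+c$.
\end{thrm}
\begin{proof}
Let $k=\lceil\log(2\kappa\lambda^n)\rceil=\frac n3\log3+O(1)$.
We use the variables $x_1,\dots,x_k$, and identify $T,F$ with the bits $1,0$.

We first give the leaves addresses, as in arithmetic coding.
Assign to each node an interval of $\lfloor2\Phi\rfloor$ consecutive integers.
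The interval of the root starts at $0$.
The intervals of the children of a node are placed one after another from the left end of its interval.
By Lemma~\ref{lmm:potential}, they fit inside it, and all intervals lie in $[0,2^k)$.
The interval of a leaf of dimension $d$ has length $2^{d+1}$, so it contains $[j2^d,(j+1)2^d)$ for some integer $j$.
The \emph{address} of the leaf is the least such $j$, written with $k-d$ bits.
Distinct leaves have disjoint intervals, so no address is a prefix of another.

Given a word $u$ of $\ell\le k$ bits, we can decide in polynomial time whether it is an address, and find the leaf if it is.
To do so, descend from the root through the intervals that contain $u2^{k-\ell}$.
Reject if no leaf is reached, and otherwise compare $u$ with the address of that leaf.
The tree has depth $O(n)$ and bounded branching, and the children of a node are computable in polynomial time.
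Each $\Phi^3$ is a rational number with $O(n)$ bits, so $\lfloor2\Phi\rfloor$ is computable exactly.

By the standard simulation of polynomial time by Boolean circuits, we can construct for each $0\le\ell\le k$ a circuit on $x_1,\dots,x_\ell$ with the following outputs on two-valued inputs.
One output, $g_\ell$, says whether the input is an address.
If it is, the other outputs describe the allocator of Lemma~\ref{lmm:decode} for that leaf, as a circuit on $x_{\ell+1},\dots,x_k$ padded to a fixed polynomial size.

A two-valued description of a circuit can be evaluated on three-valued inputs.
For each gate there are polynomially many options: a constant, a variable, or a connective applied to earlier gates.
Let the description contain a bit $s_o$ for each option $o$, exactly one of which is $T$, and let $h_o$ be the expression for that option.
Then $\bigvee_o(s_o\land h_o)$ has the value of the chosen option, whatever the values of the other options are.
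The outputs are selected in the same way.
We obtain an allocator $D^\ell$ of polynomial size that behaves as the allocator of a leaf whenever $x_1\cdots x_\ell$ is its address.
Put
\[
D(A)=\bigvee_{\ell=0}^k\Bigl(g_\ell\land\bigwedge_{\ell'<\ell}\neg g_{\ell'}\land D^\ell(A)\Bigr).
\]

Suppose that a valuation begins with an address of length $\ell$ and continues with arbitrary values in $K$.
Then $g_\ell=T$, and $g_{\ell'}=F$ for $\ell'<\ell$, since these circuits read only the two-valued prefix.
Every disjunct other than the $\ell$th has a conjunct with value $F$.
Thus $D$ takes every value of the allocator of every leaf.
By Lemma~\ref{lmm:decode}, these values include all complete labelings.
Lemma~\ref{lmm:repair} now gives the general allocator.
\end{proof}

Together with Lemma~\ref{lmm:lower}, this gives a statement that does not depend on how expressions are represented.

\begin{coro}
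The largest minimum arity of an AF with $n$ arguments is $\frac n3\log3+O(1)$.
\end{coro}

\begin{example}
Three disjoint triangles illustrate the use of addresses.
A smallest feedback vertex set has six arguments.
Products of the cubes in Example~\ref{ex:small} give one cube of dimension $3$, three of dimension $2$, three of dimension $1$, and one of dimension $0$.
Their total weight is $27\le2^5$.
In this order, we can address them by
\[
TT;\qquad TFT,\ TFF,\ FTT;\qquad FTFT,\ FTFF,\ FFTT;\qquad FFTFT.
\]
Selection and repair give a general allocator with five variables for the $64$ complete labelings.
This is the minimum, by the proof of Lemma~\ref{lmm:lower}.
\end{example}

\section{Local Allocation}\label{sec:local}

A part of a framework can be compiled separately by treating its outside attackers as variables.

\begin{defn}[Block and General Local Allocator~\cite{MT19}]
A block is a triple $\langle\AR,\VArg,\ATT\rangle$, where $\AR$ and $\VArg$ are disjoint finite sets and $\ATT\subseteq(\AR\cup\VArg)\times\AR$.
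Call $L\in K^{\AR\cup\VArg}$ a \emph{solution} if $L(A)=\Gamma(L)(A)$ for all $A\in\AR$.
A general local allocator assigns distinct variables to the members of $\VArg$ and expressions to the members of $\AR$, so that its values are exactly the solutions.
\end{defn}

\begin{thrm}\label{thrm:local}
For a block with $|\AR|=n$, a general local allocator in shared form with at most $|\VArg|+\frac n3\log3+c$ variables can be computed in polynomial time.
\end{thrm}
\begin{proof}
Use the tree of the AF induced on $\AR$.
A solution satisfies (L1) within $\AR$, and it satisfies (L2) for $A\in\AR$ when attackers in $\VArg$ are counted.
Hence it can be followed down the tree as before.

In Lemma~\ref{lmm:decode}, let $D(V)$ be a separate variable $x_V$ for each $V\in\VArg$, the same at all leaves.
Include the attackers from $\VArg$ in Steps~3 and~4.
For $A\in R\setminus J$, replace $z_A$ by
\[
z_A\land\bigwedge_{V\in\VArg,\ (V,A)\in\ATT}\neg x_V.
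\]
Evaluate this for a solution $L$, with $y$ as in that proof and $x_V=L(V)$.
If $z_A(y)=T$, then $L(A)=T$ and all these $x_V$ are $F$.
If $z_A(y)=F$, then $L(A)=F$.
If $z_A(y)=U$, then $L(A)\ne T$ and no attacker in $\AR$ has label $T$.
In this case $L(A)$ is $F$ when one of these $x_V$ is $T$, and is $U$ otherwise.
So the new expression has the value $L(A)$ in each case, and the other steps are verified as before.

Apply the selection and the repair only to the expressions for $\AR$.
The proof of Lemma~\ref{lmm:repair} holds for each fixed valuation of the variables $x_V$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Unfolding the circuits of Theorem~\ref{thrm:main} may give very long expressions.
In this section, we examine what can be done in plain form.

\subsection{Short Expressions}

We use the theorem of Beame, Cook and Hoover~\cite{BCH86} that division of $m$-bit integers has Boolean circuits of fan-in two and depth $O(\log m)$, constructible in time polynomial in $m$.
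A circuit of logarithmic depth unfolds to a formula of polynomial length.

\begin{thrm}\label{thrm:plain}
For an AF with $n$ arguments, a general allocator in plain form of arity at most $\lceil\frac n2\log3\rceil$ can be computed in polynomial time.
\end{thrm}
\begin{proof}
We first partition the conflict graph into sets $Y,Z,R$ such that $Y$ is independent, all neighbors of $Y$ lie in $Z$, $|Z|\le|Y|$, and $R$ is partitioned into paths with two or three vertices.
The paths need not be induced.

Start with $R=\AR$ and $Y=Z=\emptyset$, and write $N(X)$ for the set of vertices in $R$ with a neighbor in $X$.
Bipartite matching finds either a permutation of $R$ that sends every vertex to a neighbor, or a set $X\subseteq R$ with $|N(X)|<|X|$.
In the first case, cut the cycles of the permutation into paths with two or three vertices, and stop.
In the second case, $X'=X\setminus N(X)$ is independent, and $N(X')\subseteq N(X)\setminus X$.
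Hence $|N(X')|<|X'|$.
Move $X'$ to $Y$ and $N(X')$ to $Z$, and repeat.

Introduce a digit for each member of $Z$, naming its label, and a digit for each path, naming one of its three or five independent sets.
Since $5<3^{3/2}$, there are at most $3^{|Z|+|R|/2}\le3^{n/2}$ sequences of digits.
Put $k=\lceil\frac n2\log3\rceil$.
Extract the digits from a $k$-bit number $x$ as $\lfloor x/M_j\rfloor\bmod b_j$, where $b_j$ is the $j$th base and $M_j$ is the product of the earlier bases.
Every sequence arises in this way.

The digits define a set $S$.
It consists of the members of $Z$ with digit $T$, the sets named on the paths, and those members of $Y$ that do not attack themselves and whose attackers all have digit $F$.
Label $S$ with $T$, the other arguments attacked by $S$ with $F$, and the rest with $U$.
Let $L^x$ be this labeling if it is complete, and $L_g$ otherwise.
By completeness, (L1) and (L2), every complete labeling is some $L^x$.

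For a given AF, all these steps, including the test for completeness, have Boolean circuits of depth $O(\log n)$.
We can therefore construct Boolean formulas $t_A$ and $f_A$ of polynomial length that express $L^x(A)=T$ and $L^x(A)=F$.
Let $\delta=\bigwedge_{i=1}^k(x_i\lor\neg x_i)$.
Put $E(A)=L_g(A)$ if $L_g(A)\ne U$, and otherwise
\[
E(A)=\Bigl(\delta\land\bigl(t_A\lor(U\land\neg f_A)\bigr)\Bigr)\lor\neg\delta.
\]
On a two-valued valuation $x$, we have $\delta=T$ and $E$ has the value $L^x$.
On any other valuation, $\delta=U$ and $E$ has the value $L_g$.
Hence $E$ is general.
\end{proof}

\subsection{Long Expressions}

We cannot in general ask for both short plain expressions and the minimum arity of the given framework.
Raz and McKenzie~\cite{RazMcKenzie99} gave Boolean functions of $r$ variables, for infinitely many $r$, that have $\{\land,\lor\}$-circuits of size $r^{O(1)}$ but need depth $r^{\Omega(1)}$ in such circuits of fan-in two.
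A $\{\land,\lor\}$-formula of length $\ell$ has an equivalent one of depth $O(\log\ell)$~\cite{Wegener83}.
So these functions need $\{\land,\lor\}$-formulas of length $2^{r^{\Omega(1)}}$.

\begin{thrm}\label{thrm:long}
There are $\varepsilon>0$ and AFs with arbitrarily large numbers $n$ of arguments for which every general allocator of minimum arity has length at least $2^{n^\varepsilon}$ in plain form.
\end{thrm}
\begin{proof}
Let $g$ be one of these functions.
Take $r$ disjoint pairs $A_i,A_i'$ of mutually attacking arguments.
An argument with one attacker computes its negation, and an argument with two attackers computes the negation of their disjunction.
We can thus add an acyclic part that evaluates the small circuit for $g$ on the labels of $A_1,\dots,A_r$, with output argument $A^*$.
This gives $n=r^{O(1)}$.
The complete labelings correspond bijectively to their restrictions to $A_1,\dots,A_r$, which range over $K^r$.
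Giving each $A_i$ a variable yields a general allocator of arity $r$.
Fewer variables have fewer than $3^r$ valuations, so the minimum arity is $r$.

Let $E$ be general of arity $r$.
The map $v\mapsto(E_v(A_1),\dots,E_v(A_r))$ is a monotone permutation of $K^r$.
Its inverse is one of its powers, so it is an order automorphism.
It permutes the atoms, which are the points with exactly one entry other than $U$.
Two atoms have no common upper bound iff they give opposite values to the same coordinate, and every point is determined by the atoms below it.
Hence the map only permutes and negates coordinates.
After renaming and negating variables, which changes the length by at most a constant factor, we may assume that $E(A_i)$ is equivalent to $x_i$.

Consider valuations in $\{T,U\}^r$, and read $T$ as $1$ and $U$ as $0$.
Then $E(A^*)$ has the value $T$ iff $g$ has the value $1$.
Push the negations in $E(A^*)$ to the leaves and evaluate the negated constants.
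Replace $T$ by $1$, and replace $F$, $U$ and every negated variable by $0$.
By induction, a subformula of the result has the value $1$ iff the original subexpression has the value $T$.
After eliminating constants, we have a $\{\land,\lor\}$-formula for $g$.
The length of $E(A^*)$ is therefore $2^{r^{\Omega(1)}}$.
\end{proof}

The algorithm of~\cite{MT19} starts from the completeness equations, with the arguments as unknowns, and treats each unknown $X$ in turn.
It writes the right-hand side of the equation for $X$ in the equivalent form
\[
(P\land X)\lor(N\land\neg X)\lor(C\land X\land\neg X)\lor M,
\]
where $X$ does not occur in $P,N,C,M$.
It replaces this by $(P\land x)\lor(U\land(N\lor(C\land x)))\lor M$ for a fresh variable $x$, and substitutes the result for $X$ in the other equations.
If $X$ does not occur on the right, the coefficients $P,N,C$ that it computes are equivalent to $F$.

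\begin{coro}\label{coro:solving}
On the AFs constructed for Theorem~\ref{thrm:long}, the output of this algorithm has length at least $2^{n^\varepsilon}$ in plain form.
This holds for every order of the equations, even if the output expressions are replaced by shortest equivalent ones.
\end{coro}
\begin{proof}
The equations for $A_i$ and $A_i'$ involve no other unknowns.
Treating the first of the two leaves its right-hand side unchanged up to equivalence.
The right-hand side for the second unknown $X$ then becomes equivalent to $X$.
Putting $X=F$ shows that $N$ and $M$ are equivalent to $F$, and putting $X=T$ shows that $P$ is equivalent to $T$.
The replacement is thus equivalent to $x\lor(U\land C\land x)$, and hence to $x$.

So each $A_i$ receives an expression equivalent to a variable of its own or to the negation of that variable.
By completeness, the value of the output depends only on these $r$ variables.
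In any equivalent allocator, we can replace the other variables by constants.
This gives a general allocator of arity $r$ without increasing the length, and Theorem~\ref{thrm:long} applies.
\end{proof}

\section{Related work}\label{sec:related}

\subsection{Allocation and Three-valued Logic}

General allocators, blocks and arity are due to Moriguchi and Takahashi~\cite{MT18,MT19}.
Returning the grounded labeling when a selecting variable is undecided, as in Theorem~\ref{thrm:plain}, is the device of their composition theorem.
Their feedback vertex set bound can be smaller than our worst-case bound on a particular AF.
When such a set is given, that bound too can be met in polynomial time in shared form: assign variables to the set, evaluate the acyclic remainder, and apply Lemma~\ref{lmm:repair}.

Bova and Cabrer~\cite{BovaCabrer14} study unification in Kleene algebras through retractions of finite posets.
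Lemma~\ref{lmm:repair} also uses a poset retraction.
Their results classify unification types, whereas we count the parameters of a surjective map.
Ikenmeyer et al.~\cite{IKLLMS19} showed that lower bounds for monotone Boolean circuits transfer to circuits evaluated in Kleene's logic.
The last step of Theorem~\ref{thrm:long} is an instance of their idea.

\subsection{Numbers of Extensions}

The theorem of Moon and Moser~\cite{MoonMoser65} on maximal independent sets bounds the numbers of stable~\cite{BaumannStrass14} and preferred~\cite{DDLW15} extensions by $3^{n/3}$.
For complete extensions, the corresponding bound is $3^{n/2}$~\cite{Ulbricht21}.
Theorem~\ref{thrm:main} says that, in the worst case and up to an additive constant, the number of variables needed to distinguish the stable labelings is enough to generate all complete labelings.
The counting results do not imply this by themselves, because they provide no monotone map.

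\subsection{Coding and Branching}

Our proofs adapt several standard techniques.
Prescribing a monotone map freely on one level, as in Lemma~\ref{lmm:levels}, is the idea behind Berkowitz's slice functions~\cite{Berkowitz82}.
Random coding, counting by types and arithmetic coding come from information theory~\cite{CoverThomas06}.
The potential in Stage~1 follows the measure-and-conquer analysis of branching algorithms~\cite{FGK09}.
The partition in Theorem~\ref{thrm:plain} is a variant of crown decomposition~\cite{CFJ04}.

\section{Conclusion}\label{sec:conclusion}

We showed that the worst-case minimum arity of a framework with $n$ arguments is $\frac n3\log3+O(1)$.
A general allocator within this bound can be computed in polynomial time in shared form, and the construction extends to blocks.
In plain form, polynomial time is possible with arity $\lceil\frac n2\log3\rceil$, while equation solving can require superpolynomial length.

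Three questions remain open.
\begin{itemize}
\item The additive constant:
Our constant comes from a random covering argument and is presumably too large for practical use.
We do not know the exact worst-case arity for each $n$.

\item Plain expressions:
We do not know whether arity $\frac n3\log3+O(1)$ is always compatible with polynomial length in plain form.
Theorem~\ref{thrm:long} does not exclude this, since it concerns the minimum arity of individual frameworks.

\item Other frameworks:
The proof of Lemma~\ref{lmm:repair} works for any acceptance conditions given by three-valued expressions.
Our bounds on arity use (L1) and (L2), so frameworks with set-attacks need a different argument.
\end{itemize}

\end{document}
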